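\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\indc}{\operatorname{ind}_{0}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
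\begin{frontmatter}
\title{Stability and root counting for neutral-type systems with one delay: An exact Lyapunov matrix test of dimension at most $2n^2+n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite stability tests based on the delay Lyapunov matrix approximate a quadratic functional, and their size grows with the delay, with the coefficients and with the Lyapunov matrix itself. We remove the approximation for $n$-dimensional linear neutral-type systems with one delay and a Schur stable neutral coefficient. Under the Lyapunov condition, the number of unstable roots is expressed through an explicit integer and the inertia of two matrices of dimension at most $2n^2+n$, given in closed form and free of decision variables. Exponential stability is also shown to be equivalent to the Lyapunov condition together with the positive semi-definiteness of one matrix of dimension at most $4n^2+n+1$. Polynomial test functions admit no such bound. The order $n^2$ is optimal among root counts that add a nondecreasing function of the delay to the negative index of a matrix.
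\end{abstract}
\end{frontmatter}

\section{Introduction}
The quadratic functional with prescribed derivative of a linear delay system is determined by the delay Lyapunov matrix $U$ \cite{Kh}. It is nonnegative for exponentially stable systems and takes a negative value on every unstable eigenfunction \cite{AZ}. Its restriction to a finite-dimensional space of test functions thus gives a necessary stability condition \cite{EM}. The difficulty is to find a small space for which this condition is sufficient.

Existing finite criteria obtain sufficiency from an error estimate. They use approximations by the fundamental matrix \cite{GEM}, by piecewise linear functions \cite{A} or by Legendre polynomials \cite{BGS}, or they discretize the kernels of the functional \cite{AB}. The recent criterion \cite{A26} for retarded systems involves only $n\times n$ matrices, but one for each node of a grid whose step again comes from an error estimate. In these results the size of the test, or the number of tests, depends on the delay and on bounds for $U$.

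The closest work is that of Portilla, Bajodek and Mondi\'e \cite{PBM}, on the neutral system \eqref{sys} below with $\|D\|<1$. They restrict the functional to polynomials of degree less than $N$, which gives a matrix $\bP_N$ of dimension $n(N+1)$. Their Corollary~1 states that exponential stability is equivalent to the Lyapunov condition and $\bP_{N^\star}\geq0$. The order $N^\star$ is computed from bounds on $U$, $U'$, $U''$ and from $hr$, where $h$ is the delay and
\[
r=\frac{\|A_0\|+\|A_1\|}{1-\|D\|}.
\]
It tends to infinity with $hr$, and also with these bounds, which blow up near stability boundaries.

Here we replace the polynomials by at most $2n^2$ exponential polynomials, whose span does not depend on the delay. For any Schur stable $D$, and under the Lyapunov condition, we prove that the number $\kappa$ of unstable roots is
\[
\kappa=\ind\bP+\nu-\ind\bS ,
\]
where $\ind$ counts negative eigenvalues. The matrices $\bP$ and $\bS$ have dimensions at most $2n^2+n$ and $2n^2$, and $\nu$ is a finite sum of integer parts. We deduce a criterion of the same form as in \cite{PBM}, for the same functional, with dimension at most $4n^2+n+1$ in place of $n(N^\star+1)$. We also show that no better estimate of $N^\star$ could achieve this.

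The reason is that the operator of the functional differs from a Fourier multiplier by an operator of rank at most $2n^2$. The tools that exploit this fact are classical. Splitting an index into a boundary part and a constrained part belongs to the calculus of variations \cite{Hes} and underlies the Wittrick--Williams count \cite{WW}. The state-space treatment of convolution operators, including the matrix $\Lambda^\times$ below, comes from \cite{BGK}. Unstable roots can also be counted outside the Lyapunov framework, by computing the imaginary roots \cite{Lou} and following their crossings as the delay grows \cite{OS}. Our formula needs no crossing directions and no simplicity assumption.

Section~\ref{sec:pre} recalls the functional and constructs the test functions. Section~\ref{sec:main} contains the root count, the stability criterion and two lower bounds. Closed formulas are given in Section~\ref{sec:comp} and examples in Section~\ref{sec:ex}.

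\textbf{Notation:} We write $L^2=L^2([-h,0],\C^n)$, with $\langle\ph,\psi\rangle=\int_{-h}^0\ph^*\psi$. The symbol $\perp$ refers to this product. For a Hermitian form or matrix $q$, $\ind q$ is the supremum of the dimensions of the subspaces on which $q$ is negative definite, and $\indc q$ is the same supremum over subspaces on which $q\leq0$. The form is nondegenerate if only $0$ is $q$-orthogonal to the whole space. Differentiation is denoted by $\partial$ or a prime, and $\delta_\tau$ is the unit mass at $\tau$.

\section{Preliminaries}\label{sec:pre}
\subsection{The system and its functional}
Let $h>0$ and $A_0,A_1,D\in\R^{n\times n}$. We study
\begin{equation}\label{sys}
\frac{\dd}{\dd t}[x(t)-Dx(t-h)]=A_0x(t)+A_1x(t-h),
\end{equation}
with state $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. Exponential stability is meant in the uniform norm. The following hypothesis is necessary for it \cite{HVL} and is in force throughout.

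\begin{assumption}\label{as}
All eigenvalues of $D$ lie in the open unit disc.
\end{assumption}

Put
\[
a(s)=sI-A_0,\qquad b(s)=sD+A_1,\qquad M(s)=a(s)^{-1}b(s).
\]
The \emph{roots} of \eqref{sys} are the zeros of $\det(a(s)-e^{-sh}b(s))$. Some half-plane $\Re s\geq-\eps$ contains only finitely many of them. We denote by $\kappa=\kappa(h)$ the number of roots with $\Re s\geq0$, counted with multiplicity. By this finiteness, the \emph{Lyapunov condition} of \cite{Kh} amounts to the absence of a root $s$ such that $-s$ is also a root. It excludes imaginary roots, and it holds when $\kappa=0$.

Fix a real matrix $W>0$, and let $X>0$ be the unique solution of $X-D^\top XD=W$.

\begin{definition}[\cite{Kh}]
A delay Lyapunov matrix is a continuous function $U:[-h,h]\to\R^{n\times n}$, continuously differentiable for $\theta\neq0$, such that $U(-\theta)=U^\top(\theta)$, $U'(+0)-U'(-0)=-X$ and
\[
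U'(\theta)-U'(\theta-h)D=U(\theta)A_0+U(\theta-h)A_1,\qquad\theta\in(0,h).
\]
\end{definition}

Let $U_+$ and $U_-$ be the restrictions of $U$ to $(0,h)$ and $(-h,0)$. With the convention $Ya(\partial)=Y'-YA_0$, and likewise for $b$, the definition gives
\begin{equation}\label{dyn}
U_+(\theta)a(\partial)=U_-(\theta-h)b(\partial),\qquad
a(-\partial)^\top U_-(\theta-h)=b(-\partial)^\top U_+(\theta).
\end{equation}
This system can be solved for the derivatives, because $Y\mapsto Y-D^\top YD$ is invertible. Hence $U_\pm$ extend to entire functions.

For a smooth matrix function $Y$, set
\[
\Gamma_Y=A_1^\top Y-D^\top Y',\qquad \Psi_Y=\Gamma_YA_1+\Gamma_Y'D .
\]
Let $\Psi(\theta)=\Psi_{U_\pm}(\theta)$ for $\pm\theta>0$, and $\Gamma(\theta)=\Gamma_{U_+}(\theta+h)$. Then $\Psi(-\theta)=\Psi^\top(\theta)$, so the operator
\[
(\cT\ph)(\theta)=X\ph(\theta)+\int_{-h}^0\Psi(\theta-\eta)\ph(\eta)\dd\eta
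\]
is self-adjoint on $L^2$. On $\cH=\C^n\times L^2$ define the bounded forms
\begin{equation}\label{v}
\begin{aligned}
v_1(\xi,\ph)&=\xi^*U(0)\xi+2\Re\langle\ph,\Gamma\xi\rangle+\langle\ph,\cT\ph\rangle,\\
v_0(\xi,\ph)&=v_1(\xi,\ph)-\langle\ph,W\ph\rangle .
\end{aligned}
\end{equation}
A continuous function $\ph$ is identified with the pair $(\ph(0)-D\ph(-h),\ph)\in\cH$. Then $v_0$ is the functional of \cite[Chapter~6]{Kh} and \cite[Eq.~(6)]{PBM}, written with a symmetrized kernel, and $v_1$ is its modification in the manner of \cite{EM,GEM}. We use two known results.

\begin{theorem}\label{known}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] \cite{Hen,KVL,HVL} System \eqref{sys} is exponentially stable if and only if $\kappa=0$. The space of continuous initial functions is a direct sum $\mathcal C_u\oplus\mathcal C_s$ of invariant subspaces. The space $\mathcal C_u$ has dimension $\kappa$ and is spanned by the generalized eigenfunctions of the roots with $\Re s\geq0$. Solutions starting in $\mathcal C_s$ decay exponentially.
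\item[(b)] \cite[Chapter~6]{Kh} Under the Lyapunov condition, $U$ exists and is unique, and $v_0(x_0)-v_0(x_t)=\int_0^tx^*Wx$ for every solution with a continuously differentiable initial function.
\end{enumerate}
\end{theorem}

The next lemma is the usual inertia argument for Lyapunov equations; see \cite{An} for related statements on neutral equations.

\begin{lemma}\label{inertia}
Under the Lyapunov condition, $v_1$ is nondegenerate on $\cH$ and $\ind v_1=\kappa$. If $\kappa=0$, then $v_0\geq0$ on $\cH$.
\end{lemma}
\begin{proof}
Solving $\dot\xi(t)=A_0\xi(t)+(A_0D+A_1)x(t-h)$, $x(t)=\xi(t)+Dx(t-h)$ by steps defines bounded operators $E_t:(\xi(0),x_0)\mapsto(\xi(t),x_t)$ on $\cH$. Continuously differentiable functions are dense in $\cH$. Hence Theorem~\ref{known}(b) gives
\begin{equation}\label{diss}
v_1(y)-v_1(E_ty)=\int_{-h}^{t-h}x^*Wx,\qquad y\in\cH .
\end{equation}
Letting $t\to\infty$ shows that $v_1\geq0$ on $\mathcal C_s$. A nonzero solution in $\mathcal C_u$ is analytic on $\R$ and decays as $t\to-\infty$, so $v_1(x_0)=-\int_{-\infty}^{-h}x^*Wx<0$. Thus $v_1$ has index $\kappa$ on $\mathcal C_u\oplus\mathcal C_s$, and by density on $\cH$.

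For $t=2h$ the right side of \eqref{diss} vanishes only if $y=0$. If some $y\neq0$ were $v_1$-orthogonal to $\cH$, then $v_1\leq0$ on the space $\mathcal C_u+\C y$ of dimension $\kappa+1$. The form $v_1\circ E_{2h}$ would be negative definite there, contradicting $\ind v_1=\kappa$.

If $\kappa=0$, then $v_0(x_0)=\int_0^\infty x^*Wx\geq0$ on a dense subspace.
\end{proof}

We also need a classical algebraic fact (cf.\ \cite{Hes}), in a version that allows degenerate restrictions.

\begin{lemma}\label{split}
Let $q$ be a nondegenerate Hermitian form, $V$ a finite-dimensional subspace, and $Z$ its $q$-orthogonal complement. Then
\[
\ind q=\ind(q|_V)+\indc(q|_Z).
\]
\end{lemma}
\begin{proof}
Write $V=V_1\oplus V_0$ with $V_0=V\cap Z$, and let $k=\dim V_0$. The form is nondegenerate on $V_1$, hence on the $q$-orthogonal complement of $V_1$. That complement therefore contains a space $V_0'$ dual to $V_0$. On $V_0\oplus V_0'$ the form has the matrix $\left[\begin{smallmatrix}0&I\\I&*\end{smallmatrix}\right]$, which is nonsingular of index $k$. Let $Z_1$ be the $q$-orthogonal complement of $V\oplus V_0'$. Then $q|_{Z_1}$ is nondegenerate, $Z=V_0\oplus Z_1$, and
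\[
\ind q=\ind(q|_V)+k+\ind(q|_{Z_1}).
\]
When $q|_V\leq0$, this gives $\dim V\leq\ind q$. So $\indc=\ind$ for every nondegenerate form, in particular for $q|_{Z_1}$. Since $V_0$ is $q$-orthogonal to $Z$, we get $\indc(q|_Z)=k+\ind(q|_{Z_1})$.
\end{proof}

\subsection{Construction of the test functions}
\subsubsection{A finite-dimensional space containing the kernels}
Define, for $Y\in\C^{n\times n}$,
\[
\cL(s)Y=a(-s)^\top Ya(s)-b(-s)^\top Yb(s).
\]
This is a quadratic polynomial in $s$ with the invertible leading coefficient $Y\mapsto-(Y-D^\top YD)$. The solutions of $\cL(\partial)Y=0$ thus form a space $\mathcal Y$ of dimension $2n^2$. Applying $a(-\partial)^\top$ on the left to the first equation in \eqref{dyn}, and $a(\partial)$ on the right to the second, shows that $U_\pm\in\mathcal Y$. Consequently $U_+-U_-=J$, where $J\in\mathcal Y$ is defined, independently of $h$, by
\[
J(0)=0,\qquad J'(0)=-X .
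\]
Let $\cG$ be the span of all columns of all the functions $\Gamma_Y$, $Y\in\mathcal Y$. Counting generators gives $\dim\cG\leq2n^3$, but one factor $n$ can be saved.

\begin{lemma}\label{rank}
The dimension $m$ of $\cG$ satisfies $m\leq2n^2$.
\end{lemma}
\begin{proof}
Take the basis of $\mathcal Y$ with unit initial data. The number $m$ is the rank of the array of Taylor coefficients at $0$ of the corresponding $2n^3$ generators. These coefficients are rational functions of $(A_0,A_1,D)$, regular under Assumption~\ref{as}. It suffices to prove the bound on a nonempty open set of real triples, since all minors of order $2n^2+1$ then vanish identically.

For $D=0$, $A_0=\diag(1,\dots,n)$ and $A_1=2nI$, the map $\cL(s)$ multiplies the entry $(j,k)$ by $(-s-j)(s-k)-4n^2$. The zeros of $\det\cL$ are
\[
\frac{k-j}2\pm\ii\sqrt{4n^2-\frac{(j+k)^2}4},\qquad 1\leq j,k\leq n .
\]
They are distinct and not real. For all nearby triples, $\det\cL$ therefore has $2n^2$ distinct zeros $\lambda$, and $a(\pm\lambda)$ are invertible. With $Z=a(-\lambda)^\top Ya(\lambda)$, the equation $\cL(\lambda)Y=0$ reads $Z=M(-\lambda)^\top ZM(\lambda)$. It has a nonzero solution, so an eigenvalue of $M(-\lambda)^\top$ and one of $M(\lambda)^\top$ have product $1$. If $p$ and $q$ are corresponding eigenvectors, then $Z=pq^\top$ is a solution. Hence $\mathcal Y$ has a basis $Y_\lambda e^{\lambda\theta}$ with all $Y_\lambda$ of rank one. Each of these $2n^2$ functions contributes at most one dimension to $\cG$.
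\end{proof}

The space $\cG$ is invariant under differentiation and conjugation. It therefore has a basis formed by the columns of $Ce^{\Lambda\theta}$, with $C\in\R^{n\times m}$ and $\Lambda\in\R^{m\times m}$. It contains the columns of every $\Psi_Y$, $Y\in\mathcal Y$, so there are real matrices $B$, $B_-$, $R$ with
\begin{equation}\label{real}
\Psi_J(\theta)=Ce^{\Lambda\theta}B,\qquad\Psi_{U_-}(\theta)=Ce^{\Lambda\theta}B_-,\qquad\Gamma_{U_+}(\theta)=Ce^{\Lambda\theta}R .
\end{equation}
Put $\Lambda^\times=\Lambda-BX^{-1}C$ and
\begin{equation}\label{theta}
G(\theta)=Ce^{\Lambda(\theta+h)},\qquad\Theta(\theta)=X^{-1}Ce^{\Lambda^\times(\theta+h)} .
\end{equation}
The columns of $\Theta$ are our test functions, and $\cF$ denotes their span. The spaces of entire functions $\cF$ and $\cG$ depend neither on $h$ nor on $U$. We regard them as subspaces of $L^2$.

\subsubsection{Comparison with a Fourier multiplier}
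Let $\Sigma$ be the set of real $\omega$ such that $\ii\omega$ is an eigenvalue of $\Lambda$ or of $A_0$. For $\omega\in\R\setminus\Sigma$ define
\[
S(\omega)=X+C(\ii\omega I-\Lambda)^{-1}B .
\]

\begin{lemma}\label{symbol}
The matrix $S(\omega)$ is Hermitian and nonsingular.
\end{lemma}
\begin{proof}
The Laplace transform $\hat J$ of $J$ is rational. The initial values of $J$ give
\[
\cL(s)\hat J(s)=W,\qquad C(sI-\Lambda)^{-1}B=b(-s)^\top\hat J(s)b(s)-D^\top XD .
\]
At $s=\ii\omega$ we obtain $S=W+b^*\hat Jb=a^*\hat Ja$, except possibly at finitely many $\omega$. Where $\cL(\ii\omega)$ is invertible, $\hat J$ is Hermitian, because $\hat J^*$ solves the same equation. By continuity, for all $\omega\notin\Sigma$,
\[
S=S^*,\qquad S-M(\ii\omega)^*SM(\ii\omega)=W .
\]
So $M^*SM$ is negative definite on every subspace on which $S\leq0$. This gives $\indc S\leq\ind S$, that is, $\ker S=\{0\}$.
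\end{proof}

Choose $\omega_0\in\R$ so that none of the numbers $\omega_l=\omega_0+2\pi l/h$, $l\in\mathbb Z$, lies in $\Sigma$. This excludes at most $m+n$ values modulo $2\pi/h$. Define an operator $\cS$ on $L^2$ and an integer $\nu$ by
\begin{equation}\label{nu}
\cS(ue^{\ii\omega_l\theta})=S(\omega_l)ue^{\ii\omega_l\theta}\quad(u\in\C^n),\qquad
\nu=\sum_{l\in\mathbb Z}\ind S(\omega_l).
\end{equation}
As $|\omega|\to\infty$ we have $S(\omega)\to X>0$. With Lemma~\ref{symbol}, this shows that $\cS$ is bounded, self-adjoint and injective, and that its form has the finite index $\nu$. Finally, introduce the Volterra operator
\[
\cV\ph=X\ph+Cz_\ph,\qquad z_\ph(\theta)=\int_{-h}^\theta e^{\Lambda(\theta-\eta)}B\ph(\eta)\dd\eta .
\]

\begin{lemma}\label{key}
Let $\zeta=e^{\ii\omega_0h}$. Then $\cV\Theta=G$ and
\begin{equation}\label{SV}
\cS\ph=\cV\ph+G\,(\zeta I-e^{\Lambda h})^{-1}z_\ph(0).
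\end{equation}
In particular, $\dim\cF=m$ and $\cS\cF=\cG$. Under the Lyapunov condition, also
\begin{equation}\label{TV}
\cT\ph=\cV\ph+G\int_{-h}^0e^{-\Lambda(\eta+h)}B_-\ph(\eta)\dd\eta ,
\end{equation}
so the range of $\cT-\cS$ lies in $\cG$.
\end{lemma}
\begin{proof}
The function $z_\ph$ solves $z'=\Lambda z+B\ph$ with $z(-h)=0$. Hence
\begin{equation}\label{zT}
z_\Theta(\theta)=e^{\Lambda(\theta+h)}-e^{\Lambda^\times(\theta+h)},
\end{equation}
which gives $\cV\Theta=G$. The columns of $G$ are independent, so those of $\Theta$ are too.

The matrix $\zeta I-e^{\Lambda h}$ is invertible by the choice of $\omega_0$. For $\ph=ue^{\ii\omega_l(\theta+h)}$ and $w=(\ii\omega_lI-\Lambda)^{-1}Bu$,
\[
z_\ph(\theta)=\bigl(e^{\ii\omega_l(\theta+h)}I-e^{\Lambda(\theta+h)}\bigr)w .
\]
This proves \eqref{SV} on an orthogonal basis, and hence on $L^2$. It follows that $\cS\cF\subset\cG$, with equality because $\cS$ is injective. Formula \eqref{TV} follows from \eqref{real} and $\Psi_{U_+}=\Psi_{U_-}+\Psi_J$.
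\end{proof}

\section{Main results}\label{sec:main}
We first restrict the functional to the test functions, which gives necessary conditions. We then determine exactly how many negative directions the restriction misses.

\subsection{Necessary conditions: the test matrices}
Define Hermitian matrices $\bP$ and $\bS$ by
\begin{equation}\label{PS}
v_1(\xi,\Theta c)=\begin{bmatrix}\xi\\c\end{bmatrix}^*\bP\begin{bmatrix}\xi\\c\end{bmatrix},\qquad
\langle\Theta c,\cS\Theta c\rangle=c^*\bS c .
\end{equation}
Their dimensions are $n+m\leq2n^2+n$ and $m\leq2n^2$. Only $\bP$ involves $U$.

For a test with a single matrix, let $p=\min\{\nu,m+1\}$. Choose any $p$ mutually orthogonal eigenfunctions $\psi_1,\dots,\psi_p$ of $\cS$ of the form $ue^{\ii\omega_l\theta}$ with negative eigenvalues. Let $\widehat\bP$ be the matrix of the form
\[
(\xi,c,c')\mapsto v_0\bigl(\xi,\ \Theta c+c_1'\psi_1+\dots+c_p'\psi_p\bigr).
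\]
Its dimension is $n+m+p\leq4n^2+n+1$. It is the matrix $\bP_N$ of \cite{PBM} with the monomials replaced by these functions.

\begin{theorem}\label{nec}
If \eqref{sys} is exponentially stable, then the Lyapunov condition holds, $\bP>0$ and $\widehat\bP\geq0$.
\end{theorem}
\begin{proof}
Here $\kappa=0$, so the Lyapunov condition holds and $v_1\geq v_0\geq0$ by Lemma~\ref{inertia}. Being nondegenerate, $v_1$ is positive definite. The columns of $\Theta$ are independent by Lemma~\ref{key}.
\end{proof}

\subsection{Sufficient condition: an exact root count}

\begin{theorem}\label{count}
Let Assumption~\ref{as} hold, and fix $A_0,A_1,D,W$. The integer
\[
\jmath(h)=\nu-\ind\bS
\]
is nonnegative, independent of $\omega_0$ and nondecreasing in $h$. For every $h$ at which the Lyapunov condition holds,
\begin{equation}\label{formula}
\kappa(h)=\ind\bP+\jmath(h).
\end{equation}
\end{theorem}
\begin{proof}
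Apply Lemma~\ref{split} to the form of $\cS$ with $V=\cF$. The complement is $(\cS\cF)^\perp=\cG^\perp$. On this space the forms of $\cS$ and $\cV$ agree by \eqref{SV}. Hence
\begin{equation}\label{jac}
\jmath(h)=\indc\bigl(\langle\ph,\cV\ph\rangle|_{\cG^\perp}\bigr).
\end{equation}
The right side is nonnegative and does not involve $\omega_0$. Extending $\ph$ by zero to a longer interval $[-h',0]$ preserves its orthogonality to $\cG$ and the value $\langle\ph,\cV\ph\rangle$. So $\jmath$ is nondecreasing.

Now let the Lyapunov condition hold. The form $v_1$ is represented by the operator
\[
\mathcal P(\xi,\ph)=\Bigl(U(0)\xi+\int_{-h}^0\Gamma^\top\ph,\ \ \Gamma\xi+\cT\ph\Bigr),
\]
which is injective by Lemma~\ref{inertia}. Since $\Gamma=GR$, Lemma~\ref{key} shows that $\mathcal P$ maps $\C^n\times\cF$ into $\C^n\times\cG$. The dimensions are equal, so the map is onto. The $v_1$-orthogonal complement of $\C^n\times\cF$ is therefore $\{0\}\times\cG^\perp$. There $v_1(0,\ph)=\langle\ph,\cV\ph\rangle$ by \eqref{TV}. Lemmas~\ref{inertia} and~\ref{split}, together with \eqref{jac}, give $\kappa=\ind v_1=\ind\bP+\jmath(h)$.
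\end{proof}

\begin{corollary}\label{crit}
Under Assumption~\ref{as}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{sys} is exponentially stable.
\item[(ii)] The Lyapunov condition holds, $\ind\bS=\nu$, and $\bP\geq0$.
\item[(iii)] The Lyapunov condition holds and $\widehat\bP\geq0$.
\end{enumerate}
The matrices have dimension at most $2n^2+n$ in (ii) and at most $4n^2+n+1$ in (iii).
\end{corollary}
\begin{proof}
Both terms in \eqref{formula} are nonnegative, so (i) and (ii) are equivalent. Theorem~\ref{nec} shows that (i) implies (iii).

Assume (iii). Let $\cN$ be the span of $\psi_1,\dots,\psi_p$ and $V=\C^n\times(\cF+\cN)$. Then $v_1\geq v_0\geq0$ on $V$. If $p=m+1$, there is a nonzero $\ph\in\cN\cap\cG^\perp$. For this function $v_1(0,\ph)=\langle\ph,\cS\ph\rangle<0$, a contradiction.

Hence $p=\nu$, and $\cN$ is the whole negative spectral subspace of $\cS$. By Lemma~\ref{key}, $\mathcal P$ maps $V$ into $\C^n\times(\cG+\cN)=\C^n\times\cS(\cF+\cN)$, and onto this space by injectivity. The $v_1$-orthogonal complement of $V$ is thus $\{0\}\times(\cG+\cN)^\perp$. On it $v_1(0,\ph)=\langle\ph,\cS\ph\rangle$ is positive definite. Lemma~\ref{split} gives $\kappa=\ind(v_1|_V)=0$.
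\end{proof}

\begin{remark}
If $\jmath(h_1)>0$, then \eqref{sys} is not exponentially stable for any $h\geq h_1$. This is checked without computing $U$.
\end{remark}

\begin{remark}
Commensurate delays reduce to \eqref{sys}. In the equation
\[
\frac{\dd}{\dd t}\Bigl[y_0(t)-\sum_{k=1}^KD_ky_0(t-kh)\Bigr]=\sum_{k=0}^KA_ky_0(t-kh),
\]
replace $y_0(t-kh)$ by $y_{k-1}(t-h)$ for $k\geq1$, and append $(\partial+1)[y_k(t)-y_{k-1}(t-h)]=0$ for $1\leq k<K$. The characteristic function is multiplied by $(s+1)^{(K-1)n}$, and $\det(I-zD)=\det(I-\sum z^kD_k)$. If this determinant has no zero in $|z|\leq1$, Corollary~\ref{crit} applies to the enlarged system, of dimension $Kn$.
\end{remark}

\subsection{Lower bounds on the dimension}
The first bound shows that the test functions had to be changed. As in \cite{PBM}, $\bP_N$ is the matrix of $v_0(\xi,\ph)$ for real $\xi$ and real polynomials $\ph$ of degree less than $N$.

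\begin{proposition}\label{poly}
There is a constant $c>0$ and there are unstable systems \eqref{sys} with $n=2$, $D=0$ and arbitrarily large $hr$ that satisfy the Lyapunov condition and, for $W=I$, have $\bP_N\geq0$ for all $N\leq c\,hr$.
\end{proposition}
\begin{proof}
Take $h=1$, $A_0=\Omega\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $A_1=-\beta I$, with $\beta=7\pi/3$ and $\Omega$ a large multiple of $2\pi$. Then $hr=\Omega+\beta$. The roots are $\sigma\pm\ii\Omega$, where $\sigma+\beta e^{-\sigma}=0$. Since $\beta>\pi/2$, the system is unstable.

If two solutions $\sigma_1,\sigma_2$ of this scalar equation have opposite real parts, then $|\sigma_1|,|\sigma_2|\leq\beta e^\beta$. So for large $\Omega$ the Lyapunov condition can fail only if $\sigma_1=-\sigma_2$. This forces $\sigma_1=\pm\ii\beta$ and $\cos\beta=0$, which is false. Substitution shows that
\[
U(\theta)=u(\theta)e^{A_0\theta},\qquad u(\theta)=\frac{(2+\sqrt3)\cos\beta\theta-\sin\beta|\theta|}{2\beta}.
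\]
Note that $u(0)>u(1)=1/(2\beta)$ and $-u''=\delta_0+\beta^2u$.

Identify $\R^2$ with $\C$. Then $v_0(\xi,\ph)=\iint u(\tau_1-\tau_2)\,\dd\bar f(\tau_1)\dd f(\tau_2)$ for the measure $f=\xi\delta_0-\beta e^{-\ii\Omega\tau}\ph(\tau-1)\dd\tau$ on $[0,1]$. Its density is $\psi'$, where $\psi=e^{-\ii\Omega\tau}q$ for a polynomial $q$ of degree less than $N$. Thus $f=\xi_0\delta_0+\xi_1\delta_1+\partial(\psi1_{[0,1]})$ for some $\xi_0,\xi_1\in\C$. Integration by parts gives, with norms in $L^2(0,1)$,
\begin{align*}
v_0={}&\sum_{j,k=0}^1u(j-k)\bar\xi_j\xi_k+\|\psi\|^2+2\Re\sum_{j=0}^1\bar\xi_j\int_0^1u'(j-\tau)\psi(\tau)\dd\tau\\
&+\beta^2\int_0^1\!\!\int_0^1u(\tau_1-\tau_2)\bar\psi(\tau_1)\psi(\tau_2)\dd\tau_2\dd\tau_1 .
\end{align*}
Put $\rho=\max_{0\leq t\leq1}|\int_0^t\psi|$ and $E^2=|\xi_0|^2+|\xi_1|^2+\|\psi\|^2$. Since $u$ and $u'$ have bounded variation, $v_0\geq c_0E^2-c_1\rho E$ with absolute constants $c_0,c_1>0$.

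Expansion in Legendre polynomials gives $\max|q|\leq N\|q\|$ and $\int_0^1\tau(1-\tau)|q'|^2\leq N^2\|q\|^2$. Let $\eps=N/\Omega\leq1/2$. Use the Cauchy--Schwarz inequality within distance $\eps$ of $0$ and $1$, and integrate by parts elsewhere. This yields
\[
\rho\leq\Bigl(\sqrt{2\eps}+\frac{2N+N\sqrt{2/\eps}}{\Omega}\Bigr)\|q\|\leq5\sqrt\eps\,E .
\]
Hence $v_0\geq0$ whenever $N/\Omega$ is below an absolute constant.
\end{proof}

The second bound shows that the order $n^2$ cannot be lowered in a formula of the type \eqref{formula}.

\begin{proposition}\label{sharp}
For every $n$ divisible by $4$ there are $A_0,A_1,D$ satisfying Assumption~\ref{as}, and delays $h_1<h_2$ satisfying the Lyapunov condition, with $\kappa(h_1)\geq n^2/4$ and $\kappa(h_2)=0$. Consequently, if $\kappa(h)$ equals $\ind\mathbf M(h)$ plus a nondecreasing function at all delays satisfying the Lyapunov condition, then $\mathbf M(h_1)$ has dimension at least $n^2/4$.
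\end{proposition}
\begin{proof}
Let $n=4k$, $\mu_j=(2j-1)\pi$, $\eps>0$, $0<c<1$, and
\[
g(s)=\eps\sum_{j=1}^k\frac{s}{s^2+\mu_j^2},\qquad f(z)=\Bigl(\frac{z+c}{1+cz}\Bigr)^{2k}.
\]
Take real minimal realizations $g(s)=p^\top(sI-F)^{-1}p$ and $f(z)=f_0+zq_1^\top(I-zD_0)^{-1}q_2$. Both have dimension $2k$, and the only eigenvalue of $D_0$ is $-c$. Consider
\begin{gather*}
\dot y_1(t)=(F-f_0pp^\top)y_1(t)-pq_1^\top y_2(t-h),\\
(\partial+1)\bigl[y_2(t)-D_0y_2(t-h)-q_2p^\top y_1(t)\bigr]=0 .
\end{gather*}
After substitution of $\dot y_1$, this is a system \eqref{sys} with $D=\diag(0,D_0)$. Its characteristic function is
\[
(s+1)^{2k}(1+ce^{-sh})^{2k}\,\bigl[1+g(s)f(e^{-sh})\bigr]\prod_{j=1}^k(s^2+\mu_j^2).
\]
For $\Re s\geq0$ we have $\Re g(s)\geq0$ and $|f(e^{-sh})|\leq1$. Fix $\eps$ so small that $|g|<1$ outside the discs $|s\mp\ii\mu_j|\leq1/2$. All roots with $\Re s\geq0$ then lie in these discs.

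Let $h=2$. In the discs $|\arg e^{-2s}|\leq1$, so $f(e^{-2s})\to1$ uniformly as $c\to1$. For $c$ near $1$ we get $\Re(-1/f)<0$, which excludes $g=-1/f$ for $\Re s\geq0$. The points $\pm\ii\mu_j$ are not roots, because $f\neq0$ there. Thus $\kappa(2)=0$.

Let $h=1$, $c=e^{-\eta}$ and $s=\pm\ii\mu_j+\eta w$. As $\eta\to0$,
\[
\frac1{g(s)}+f(e^{-s})\to\Bigl(\frac{w-1}{w+1}\Bigr)^{2k}
\]
uniformly for $|w-1|\leq1/2$. By Hurwitz's theorem, for small $\eta$ each of the $2k$ discs contains at least $2k$ roots with $\Re s>0$. Hence $\kappa(h)\geq4k^2=n^2/4$ for all $h$ near $1$.

It remains to secure the Lyapunov condition. If $s$ and $-s$ are roots, with left null vectors $y_+^\top$ and $y_-^\top$, then $\cL(s)(y_-y_+^\top)=0$. So $s$ belongs to a finite set independent of $h$. For each such $s$, the values of the characteristic function at $\pm s$ are entire in $h$ and do not both vanish at $h=2$. The condition thus fails only at isolated delays, and we can take $h_1$ near $1$ and $h_2=2$. The last assertion follows from $\ind\mathbf M(h_1)\geq\kappa(h_1)-\kappa(h_2)$.
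\end{proof}

\section{Computation of the test matrices}\label{sec:comp}
Write $\cL(\partial)Y=0$ as a first-order system $y'=Ly$ of dimension $2n^2$. The $j$-th column of $\Gamma_Y$ is then $C_jy$ for a constant matrix $C_j$. So $\cG$ is the space of outputs of the pair $([C_1\ \cdots\ C_n],\diag(L,\dots,L))$, and $(C,\Lambda)$ is the observable part of this pair. The matrices in \eqref{real} are found by matching the derivatives of order less than $m$ at $0$. The Lyapunov matrix enters only through $U(0)$ and $U'(+0)$, which the semi-analytic method of \cite{Kh} provides.

\begin{proposition}
Let
\[
H=\int_0^he^{(\Lambda^\times)^\top t}C^\top X^{-1}Ce^{\Lambda t}\dd t,\qquad
H_1=\int_0^he^{-\Lambda t}B_-X^{-1}Ce^{\Lambda^\times t}\dd t .
\]
Under Assumption~\ref{as} and the Lyapunov condition,
\[
\bP=\begin{bmatrix}U(0)&R^\top H^\top\\HR&H(I+H_1)\end{bmatrix},\qquad
\bS=H(\zeta I-e^{\Lambda h})^{-1}(\zeta I-e^{\Lambda^\times h}).
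\]
If $\sigma_1<\dots<\sigma_k$ are the points of $\Sigma$, then $k\leq m+n$ and
\[
\nu=\sum_{j=1}^{k-1}\Bigl(\Bigl\lfloor\frac{h(\sigma_{j+1}-\omega_0)}{2\pi}\Bigr\rfloor-\Bigl\lfloor\frac{h(\sigma_j-\omega_0)}{2\pi}\Bigr\rfloor\Bigr)\ind S\Bigl(\frac{\sigma_j+\sigma_{j+1}}2\Bigr).
\]
\end{proposition}
\begin{proof}
We have $H=\int_{-h}^0\Theta^\top G$ and $\Gamma=GR$. Lemma~\ref{key} and \eqref{zT} give $\cT\Theta=G(I+H_1)$ and $\cS\Theta=G(\zeta I-e^{\Lambda h})^{-1}(\zeta I-e^{\Lambda^\times h})$. Insert these expressions in \eqref{PS}. By Lemma~\ref{symbol}, $\ind S$ is constant on each component of $\R\setminus\Sigma$. It vanishes on the unbounded components, and the formula for $\nu$ counts the points $\omega_l$ in the others.
\end{proof}

No quadrature is needed, since $\int_0^he^{M_1t}M_2e^{M_3t}\dd t$ equals $e^{M_1h}$ times the upper right block of $\exp\bigl(h\left[\begin{smallmatrix}-M_1&M_2\\0&M_3\end{smallmatrix}\right]\bigr)$ \cite{VL}. The number and the sizes of the matrix operations are thus bounded in terms of $n$ alone. This is a statement about exact arithmetic; we make no claim about numerical conditioning.

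\section{Illustrative examples}\label{sec:ex}
\textit{Example 1:} Consider
\[
\frac{\dd}{\dd t}[x(t)-dx(t-h)]=-\alpha x(t-h),\qquad|d|<1,\quad\alpha>0,
\]
with $W=1-d^2$. Put $\beta=\alpha/\sqrt{1-d^2}$, $\mu=\beta h/2$ and $\gamma=\frac12\arccos(-d)$. The Lyapunov condition is $\cos(\mu+\gamma)\neq0$, and
\[
U(\theta)=\frac{\sin(\mu+\gamma-\beta|\theta|)}{2\beta\cos(\mu+\gamma)},\qquad S(\omega)=\frac{\omega^2}{\omega^2-\beta^2}.
\]
The space $\cF$ consists of the affine functions. If $\cos\mu\neq0$, we may take $\omega_0=\pi/h$, which gives $\nu=2\lfloor\mu/\pi+1/2\rfloor$. Here $v_1$ is the double integral of $U(\tau_1-\tau_2)$ against the measure $\ph(-h)\delta_0+(\xi-\ph(0))\delta_h+\ph'\dd\tau$. Separating even and odd parts about the midpoint gives the congruences
\begin{align*}
\bP&\cong\diag\Bigl(\frac{\sin\mu}{\cos(\mu+\gamma)},\ \frac{\cos\mu}{\cos(\mu+\gamma)},\ \tan\mu-\mu\Bigr),\\
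\bS&\cong\diag(\tan\mu,\ \tan\mu-\mu).
\end{align*}
Formula \eqref{formula} yields $\kappa=2\lfloor(\mu+\gamma)/\pi+1/2\rfloor$. This recovers the known stability condition $\alpha h<\sqrt{1-d^2}\arccos d$. For $d=-0.95$ and $\mu=4.52$ we find $\bP>0$, $\bS>0$ and $\kappa=\nu=2$. So the condition $\ind\bS=\nu$ cannot be dropped from Corollary~\ref{crit}(ii).

\textit{Example 2:} The proportional-integral control loop in \cite[Example~2]{PBM} has $n=2$. The orders reported there for the gains $(1,1)$ and $(1,-1)$ are $N^\star=26$ and $N^\star=31$, that is, matrices of dimension $54$ and $64$. By Lemma~\ref{rank}, $\bP$, $\bS$ and $\widehat\bP$ have dimensions at most $10$, $8$ and $19$. These bounds hold for every delay and for all gains satisfying Assumption~\ref{as} and the Lyapunov condition, however close they are to the stability boundary.

\section{Conclusions}
For neutral-type systems with one delay and a Schur stable neutral coefficient, the Lyapunov condition and matrices of dimension at most $2n^2+n$ decide exponential stability. When that condition holds, the same matrices and the integer $\nu$ count the unstable roots. Polynomial tests can require an order proportional to $hr$ even for $n=2$, and a dimension of order $n^2$ is unavoidable in root counts of the form \eqref{formula}. The argument rests on the ordinary differential equation satisfied by $U$, and it does not cover incommensurate delays.

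\end{document}
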